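# Propensity score weighting with randomly merged clusters: how many cluster labels are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating treatment weights within every cluster guards against unmeasured cluster-level confounding, at the cost of one label and one constraint per cluster. We determine how far the number of labels can be reduced. Suppose that $m$ clusters are merged at random into $K$ groups of $k$, and that only group membership is released. We assume propensity scores in $[\eta,1-\eta]$, bounded outcomes, and Poisson cluster sample sizes with common mean $n$. Covariates are either absent, or finite-valued with a known distribution and independent of the cluster effect. Calibration on the groups is then inconsistent in general, but the average treatment effect can still be estimated. For pairs, closed-form nonnegative weights attain the root-$K$ rate at every level of overlap, provided $n$ exceeds a multiple of $\log K$. For $k\ge3$ no estimator attains this rate when $\eta\le 1/20$, and the largest $k$ that permits it is of order $1/(1-2\eta)$. For large $k$ we find the minimax risk, with the sharp constant in its exponent. Uniformly consistent estimation is possible if and only if $K=m^{1-o(1)}$.

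*Keywords:* Aggregated Data; Calibration; Minimax Rate; Unmeasured Confounder.

## 1 Introduction

In a clustered observational study, treatment and outcome may both depend on features of the cluster that were never recorded. Propensity score weighting must then adjust for cluster membership (Li et al., 2013). Yang (2016, 2018) does so by calibration: in each cluster, the weights of each treatment arm are required to reproduce the size of the cluster. She argues that removing the bias requires a number of constraints that grows with the number of clusters. Other methods condition on cluster-level statistics (He, 2018; Arkhangelsky and Imbens, 2024), pool clusters with similar treatment rates (Lee et al., 2021), or combine global and within-cluster balance (Ben-Michael et al., 2026). All of them start from the true cluster labels.

Those labels may be unavailable. Survey files often combine sampled clusters into larger variance units, to protect confidentiality or to shorten the list of replicate weights (Lu et al., 2006). Only one calibration constraint per released unit can then be imposed, and confounding between the clusters inside a unit remains. It is not evident that any method can remove it.

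This article gives upper and lower bounds for the case of random merging. We assume overlap, bounded outcomes and Poisson cluster sample sizes of common mean $n$. There are three findings.

1. One label per cluster is not needed. When clusters are merged in pairs and $n$ exceeds a multiple of $\log K$, explicit nonnegative weights attain the root-$K$ rate for every overlap constant $\eta>0$.
2. Pairs are the limit of this statement. With three or more clusters per group, the root-$K$ rate is impossible when $\eta\le1/20$.
3. For large groups the minimax risk can be determined, including the constant in its exponent. It follows that $m^{1-o(1)}$ labels are necessary and sufficient for uniform consistency. For example, $m/\log m$ labels suffice and $m^{0.99}$ do not.

The closest statistical work concerns density and regression estimation from sums of independent observations, which proceeds through roots of the characteristic function (Linton and Whang, 2002; Meister, 2007). We take roots of a real Laplace transform instead, and need no condition on its zeros or on the smoothness of the cluster effects. Writing a reciprocal moment as an integrated Laplace transform is classical (Cressie et al., 1981). The pairing of polynomial approximation with moment matching is due to Lepski et al. (1999) and Cai and Low (2011). Wu and Yang (2019) use it with Chebyshev polynomials for support size, and Zeng et al. (2024) use moment matching for treatment effects with many observed strata. Our bound on derivatives of a convolution uses the projection of scores, as in Madiman and Barron (2007). To our knowledge, the merged-cluster problem and its rates have not been treated before.

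Section 2 describes the model and Section 3 constructs the weights. Section 4 states the results, Section 5 adds covariates, and Section 6 discusses limitations. The remaining proofs are in the Appendix.

## 2 Basic Setup

There are $m$ sampled clusters, with independent and identically distributed unobserved effects $U_1,\ldots,U_m$. A unit has a binary treatment $A$, potential outcomes $Y(0),Y(1)\in[0,1]$, and observed outcome $Y=Y(A)$. The target is $\tau=E\{Y(1)-Y(0)\}$. Covariates are deferred to Section 5.

**Assumption 1 (Ignorability).** For $a=0,1$, $Y(a)\perp A\mid U$.

**Assumption 2 (Overlap).** For a known $\eta\in(0,1/2)$, the propensity score $e=\mathrm{pr}(A=1\mid U)$ lies in $[\eta,1-\eta]$.

**Assumption 3 (Sampling).** The cluster sample sizes are independent Poisson variables with known mean $n\ge1$, independent of the cluster effects. Given the effects and sizes, units are independent, and those in cluster $i$ have a common law determined by $U_i$.

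Assumption 3 is the large-cluster form of equal-probability Poisson sampling at the second stage.

**Assumption 4 (Random merging).** The $m=kK$ clusters are partitioned into $K$ groups of known size $k\ge2$, independently of all other variables. Only the unordered collection of pairs $(A,Y)$ in each group is observed.

The law of $U$, and the way in which it affects treatment and outcome, are otherwise unrestricted. Define the minimax risk
$$
\mathcal R(K,k,n)=\inf_{\tilde\tau}\ \sup\ E|\tilde\tau-\tau|,
$$
where the infimum is over all estimators and the supremum is over all laws satisfying Assumptions 1–4.

Treating each group as a cluster does not work. Let $k=2$, let $e$ equal $1/4$ or $3/4$ with equal probability, and let $Y(0)=Y(1)=I(e=3/4)$, so that $\tau=0$. Calibration on the groups averages the within-group differences in means. As $n\to\infty$, this difference tends to $1/2$ in a mixed pair and to $0$ otherwise. The estimator therefore tends to $1/4$ as $K,n\to\infty$.

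## 3 Methodology

We estimate $\theta=E\{Y(1)\}$. The control arm is symmetric. Put $\mu=E\{Y(1)\mid U\}$ and $g=e\mu$, and define
$$
L(t)=E\{\exp(-te)\},\qquad H(t)=E\{g\exp(-te)\}.
$$
Since $1/e=\int_0^\infty\exp(-te)\,dt$, we have $\theta=\int_0^\infty H(t)\,dt$.

Let $S$ be the number of treated units in a group and $T$ the total of their outcomes. Given the $k$ cluster effects, $S$ is Poisson with mean $n\sum_ie_i$, and the treated outcomes have mean $\sum_ig_i/\sum_ie_i$. Throughout, write $z=1-t/n$, and read $Tz^{S-1}$ as zero when $S=0$. Independence of the clusters gives, for every real $t$,
$$
P(t):=E(z^S)=L(t)^k,\qquad Q(t):=\frac{E(Tz^{S-1})}{nk}=H(t)L(t)^{k-1}. \tag{1}
$$
Thus $H=QP^{1/k-1}$ is determined by the law of the merged data, and so is $\theta$. Let $\hat P$ and $\hat Q$ be the averages over the $K$ groups that correspond to (1). We propose
$$
\hat\theta=\int_0^n\hat Q(t)\,\hat P(t)^{1/k-1}\,dt. \tag{2}
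$$

### 3.1 Computation

The estimator (2) is a weighting estimator, and computing it requires neither $n$ nor $\eta$.

**Step 0.** Record $(S_r,T_r)$ for the groups $r=1,\ldots,K$.

**Step 1.** Give every treated unit in group $r$ the weight
$$
\alpha_r=\frac1k\int_0^1z^{S_r-1}\Big(\frac1K\sum_{l=1}^Kz^{S_l}\Big)^{1/k-1}dz,
$$
and set $\hat\theta=K^{-1}\sum_{r:S_r>0}\alpha_rT_r$.

**Step 2.** Repeat with the control units, and let $\hat\tau$ be the difference of the two estimates.

**Remark 1.** The weights are positive. If every group contains a treated unit, then $K^{-1}\sum_r\alpha_rS_r=1$. For $k=1$ the formula gives $\alpha_r=1/S_r$, which is Yang's within-cluster calibration with the clusters weighted equally. For $k\ge2$ the weights do not balance the individual groups. They balance the hidden clusters on average. Indeed, if $\hat P$ is replaced by $P$, a treated unit in a cluster with propensity score $e$ has expected weight $\{1-\exp(-ne)\}/(nke)$.

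## 4 Main results

The first theorem bounds the error of the proposed weights.

**Theorem 1.** *Under Assumptions 1–4,*
$$
E|\hat\tau-\tau|\le14K^{-\eta/(2k)}+4\exp(-\eta n/2).
$$
*If $(k-1)(1-2\eta)<1$, then $E|\hat\tau-\tau|\le C\{K^{-1/2}+\exp(-cn)\}$, with $C,c>0$ depending only on $k$ and $\eta$. For $k=2$ this condition always holds, and*
$$
E|\hat\tau-\tau|\le\frac{20}{\eta K^{1/2}}+4\exp(-\eta n/2). \tag{3}
$$

**Remark 2.** Even with the true labels the risk is at least $1/(16m^{1/2})$; see Appendix B. Hence, once $n\ge\eta^{-1}\log K$, merging in pairs costs at most a constant factor. The bound (3) also holds if every cluster contributes exactly $n$ units.

The next theorem shows that no estimator has this property for larger groups, however many units are sampled from each cluster.

**Theorem 2.** *Under Assumptions 1–4, the following hold for all $K\ge1$ and $n\ge1$, with $c>0$ depending only on $k$ and $\eta$.*

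*(i) If $k\ge3$ and $\eta\le1/20$, then $\mathcal R(K,k,n)\ge cK^{-0.49}$.*

*(ii) There is an absolute constant $C_0$ such that, if $k(1-2\eta)\ge C_0$, then $\mathcal R(K,k,n)\ge cK^{-\gamma}$ for some $\gamma=\gamma(k,\eta)<1/2$.*

Together, Theorems 1 and 2(ii) show that the largest group size compatible with the root-$K$ rate is of order $1/(1-2\eta)$.

For large groups we can determine the risk more precisely. Define
$$
\rho=\frac{1+2\{\eta(1-\eta)\}^{1/2}}{1-2\eta},\qquad
\Lambda=k\max\Big\{\min(k,\log K),\ \frac{\log K}{n}\Big\},\qquad
D=\frac{\log K}{\log\Lambda}.
$$

**Theorem 3.** *Under Assumptions 1–4, for every $\varepsilon\in(0,1)$ there are positive constants $k_0,c,C$, depending only on $\varepsilon$ and $\eta$, such that*
$$
c\,\rho^{-(1+\varepsilon)D}\le\mathcal R(K,k,n)\le C\rho^{-(1-\varepsilon)D}
$$
*for all $k\ge k_0$, $K\ge3$ and $n\ge1$.*

**Remark 3.** Informally, $D$ is the number of moments of the propensity score that survive merging, and each one reduces the error by the factor $\rho$. There are three regimes:

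| Group size | $D$ |
|---|---|
| $k\le(\log K)/n$ | $\log K/\log\{k(\log K)/n\}$ |
| $(\log K)/n\le k\le\log K$ | $\log K/(2\log k)$ |
| $k\ge\log K$ | $\log K/\log(k\log K)$ |

In the middle regime the risk is polynomial in $K$, with exponent asymptotic to $\log\rho/(2\log k)$ as $k\to\infty$. The upper bound is attained by a modification of (2), constructed in Appendix C.

**Corollary 1.** *Under Assumptions 1–4 with $\eta$ fixed, along any sequence with $K\ge3$, $k\ge2$ and $n\ge1$,*
$$
\mathcal R(K,k,n)\to0\quad\text{if and only if}\quad\frac{\log K}{\log m}\to1.
$$

This gives a precise form to the requirement that the number of constraints grow with the number of clusters. The number of labels may be a vanishing fraction of $m$. If it is at most $m^{1-\delta}$ for a fixed $\delta>0$, however, the worst-case error of every estimator stays bounded away from zero.

## 5 Extension to covariates

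Suppose that each unit also has an observed covariate $X$, taking finitely many values with known probabilities $f_x\ge f_*>0$. As in Yang (2016), let $X$ be independent of $U$. Impose Assumptions 1 and 2 conditionally on $(X,U)$. The covariate and the cluster effect may interact arbitrarily in both the propensity score and the outcome.

**Corollary 2.** *In this model, suppose that $nf_*\ge1$. Apply the estimator of Section 3 within each stratum of $X$, and average the results with weights $f_x$. Then Theorem 1 holds with $n$ replaced by $nf_*$. Theorems 2 and 3 and Corollary 1 hold with constants that may also depend on $f_*$.*

*Proof.* Because $X\perp U$, the units with $X=x$ satisfy Assumptions 1–4 with mean cluster size $nf_x$. Also $\tau=\sum_xf_x\tau_x$, where $\tau_x$ is the effect in that stratum. Replacing $n$ by $nf_x$ increases $\log\Lambda$ by at most $\log(1/f_*)$, which is absorbed into $\varepsilon$ when $k$ is large. This gives the upper bounds. For the lower bounds, take $X$ independent of all other variables. ∎

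## 6 Discussion

Random merging is essential. In the example of Section 2, suppose that every cluster with $e=1/4$ is deliberately paired with one having $e=3/4$. The merged data then have the same law as when all clusters have $e=1/2$, $E\{Y(1)\mid U\}=3/4$ and $E\{Y(0)\mid U\}=1/4$. The effect is $0$ in the first case and $1/2$ in the second. The rule used to combine clusters therefore determines whether the released data can support causal analysis.

Several questions remain. We have located the boundary of root-$K$ estimation only up to a constant factor in $k$, and we do not know the exact exponent for a fixed $k$ beyond that boundary. Continuous covariates and informative sampling designs are not covered. Apart from Remark 2, the results use Poisson sample sizes.

## Appendix A. Proof of Theorem 1

We first record two second moments. Given the cluster effects, $S$ is Poisson with mean $\lambda\le nk$, and
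$$
E(S^2z^{2S-2}\mid\lambda)=(\lambda^2z^2+\lambda)\exp\{-\lambda(1-z^2)\}.
$$
Since $0\le T\le S$ and $n(1-z^2)=t+tz$, for every real $t$ we have
$$
E(z^{2S})=L(t+tz)^k,\qquad E\Big(\frac{Tz^{S-1}}{nk}\Big)^2\le(1+z^2)\,L(t+tz)^k. \tag{4}
$$

Fix $t_0\in[0,n/2]$ and split the integrals for $\hat\theta$ and $\theta$ at $t_0$.

*Beyond $t_0$.* On $[0,n)$ we have $0\le\hat Q\le-\hat P'/k$, so
$$
0\le\int_{t_0}^n\hat Q\hat P^{1/k-1}dt\le\hat P(t_0)^{1/k}.
$$
By Jensen's inequality, the right side has mean at most $L(t_0)\le\exp(-\eta t_0)$. Also $0\le\int_{t_0}^\infty H\,dt\le\exp(-\eta t_0)$.

*Up to $t_0$.* Here $1/2\le z\le1$. Put $\beta=1-1/k$. The number $\hat P^{1-\beta}P^\beta$ lies between $\hat P$ and $P$, so $\hat P^{1-\beta}|P^\beta-\hat P^\beta|\le|\hat P-P|$. Therefore
$$
|\hat Q\hat P^{-\beta}-QP^{-\beta}|\le P^{-\beta}\big\{|\hat Q-Q|+(\hat Q/\hat P)\,|\hat P-P|\big\}. \tag{5}
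$$
The weights $z^{S_r}$ are nonincreasing in $S_r$, so the average of the $S_r$ with these weights is at most their ordinary average $\bar S$. Hence $\hat Q/\hat P\le2\bar S/(nk)$, which has second moment at most $8$. By (4) and the Cauchy–Schwarz inequality, the mean of (5) is at most
$$
5K^{-1/2}L(t+tz)^{k/2}L(t)^{1-k}.
$$
Now use $L(t+tz)\le L(t)\exp(-\eta tz)$, $L(t)\ge\exp\{-(1-\eta)t\}$ and $z\ge1-t_0/n$. Adding the two parts gives
$$
E|\hat\theta-\theta|\le2\exp(-\eta t_0)+\frac5{K^{1/2}}\int_0^{t_0}\exp\Big[\frac t2\Big\{(k-1)(1-2\eta)-1+\frac{k\eta t_0}n\Big\}\Big]dt. \tag{6}
$$
The same bound holds for the control arm.

The expression in braces is at most $k$. Taking $t_0=\min\{n/2,(\log K)/(2k)\}$ bounds the integral by $K^{1/4}$ and proves the first claim. If $(k-1)(1-2\eta)<1$, take $t_0$ to be a small multiple of $n$, so that the expression in braces is a negative constant. For $k=2$ and $t_0=n/2$ it equals $-\eta$, which gives (3). ∎

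For Remark 2, let $k=2$ and let each cluster contribute exactly $n$ units. Redefine $L(t)=E(1-te/n)^n$ and $H(t)=E\{g(1-te/n)^{n-1}\}$. Then (1), the first identity in (4), and the bound $L(t+tz)\le L(t)\exp(-\eta tz)$ still hold, and
$$
0\le\theta-\int_0^{t_0}H\,dt\le L(t_0)\le\exp(-\eta t_0).
$$
Since $S\le2n$, for $z\ge1/2$ we have $\hat Q/\hat P\le2$ and $E\{Tz^{S-1}/(2n)\}^2\le4E(z^{2S})$. No lower bound on $L$ is needed when $k=2$, so (3) follows as before.

## Appendix B. Proof of Theorem 2

Write $h^2=\int(p^{1/2}-q^{1/2})^2$ for the squared Hellinger distance, which is at most the chi-squared divergence $\chi^2$. We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) in the following form. If two models have effects $\tau,\tau'$, and their laws for one group satisfy $Kh^2\le1/4$, then
$$
\mathcal R\ge|\tau-\tau'|/4. \tag{7}
$$
For example, take $e=1/2$, $Y(0)=0$ and $Y(1)=U\in\{0,1\}$, with $\mathrm{pr}(U=1)$ equal to $1/2$ or to $1/2+1/(4m^{1/2})$. The same bound, applied to the $m$ clusters, gives risk at least $1/(16m^{1/2})$ even if the $U_i$ are observed.

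The remaining lower bounds use one submodel. Let $U=e$ and $Y(0)=0$, and given $e$ let $Y(1)$ be Bernoulli with mean $\eta/(2e)$, independent of $A$. Then $\tau=(\eta/2)E(1/e)$. Let $V$ be the sum of the $k$ propensity scores in a group. Given these scores, the group data consist of three independent Poisson counts with means
$$
nk\eta/2,\qquad n(V-k\eta/2),\qquad n(k-V). \tag{8}
$$
In particular, the distance between two laws of the data is at most the distance between the corresponding laws of $V$.

### B.1 Part (i)

It suffices to take $\eta=1/20$, because the model grows as $\eta$ decreases. Give each cluster $d$ binary digits, let $B$ be their sum, and set $e=\eta+(1-2\eta)B/d$. Under the first model the digits are independent and fair. Under the second they have density $1+\epsilon(-1)^B$ with respect to the first, where $\epsilon=(4/27)^{d/4}$.

The likelihood ratio for the $kd$ digits in a group is
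$$
1+\sum_{\emptyset\ne I\subseteq\{1,\ldots,k\}}\epsilon^{|I|}\psi_I,
$$
where $\psi_I=\pm1$ is the parity of the $|I|d$ digits of the clusters in $I$. The likelihood ratio for $V$ is its conditional expectation given the sum of all the digits.

By symmetry, $\psi_I$ has the same conditional expectation as the average of all parities of $|I|d$ digits. Distinct parities are orthonormal, so this conditional expectation has $L^2$ norm at most $\binom{kd}{|I|d}^{-1/2}$. For $1\le|I|<k$,
$$
\binom{kd}{|I|d}\ge\binom{3d}d\ge\frac{(27/4)^d}{3d+1}.
$$
For $|I|=k$ we use $\epsilon^k\le\epsilon^3$. The triangle inequality gives
$$
\chi^2\le4^k(3d+1)(4/27)^{3d/2}.
$$
Choose the least $d$ for which this is at most $1/(4K)$. Since $(3/2)\log(27/4)>2.864$, we have $d\le(\log K)/2.864+O(1)$.

The identity $\sum_{i=0}^d(-1)^i\binom di/(x+iy)=d!\,y^d/\prod_{i=0}^d(x+iy)$ shows that the two effects differ by
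$$
\frac\epsilon2\,2^{-d}\prod_{i=1}^d\Big(1+\frac d{18i}\Big)^{-1}.
$$
Moreover,
$$
\sum_{i=1}^d\log\Big(1+\frac d{18i}\Big)\le d\int_0^1\log\Big(1+\frac1{18x}\Big)dx<0.22d.
$$
As $\tfrac14\log(27/4)+\log2+0.22<1.391$, the difference is at least $\exp(-1.391d)/2$. Finally $1.391/2.864<0.49$, and (7) proves part (i). ∎

### B.2 A general lower bound

Put $b=1/2-\eta$ and $r(x)=x+(x^2-1)^{1/2}$. For $\delta\in(0,1/2]$ define
$$
x_\delta=\frac{1+2b\delta}{2b(1-\delta)},\qquad\rho_\delta=r(x_\delta).
$$
Then $\rho_\delta\to\rho$ as $\delta\to0$.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $j\ge1$ be an integer, let $\delta\in(0,1/2]$, and put*
$$
\Gamma=k\max\{\delta^2\min(j,k),\ \eta j/n\}.
$$
*If $4Kk^2(C_1/\Gamma)^j\le1$, then $\mathcal R(K,k,n)\ge\eta\rho_\delta^{-j}/8$.*

*Proof.* Let $\nu_\pm$ have densities
$$
\frac{1\pm\frac12\cos(j\arccos u)}{\pi(1-u^2)^{1/2}},\qquad-1<u<1.
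$$
These probability measures agree on polynomials of degree less than $j$, and both densities are at least $1/(2\pi)$.

Let $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and zero elsewhere. This is a continuously differentiable density with Fisher information $\pi^2$. Put $q=\lceil j/k\rceil$, and let $W$ be the average of $q$ independent draws from $\varphi$. The two models have
$$
e=\tfrac12+b\{(1-\delta)u+\delta W\},\qquad u\sim\nu_\pm,
$$
with $u$ and $W$ independent. In both, $e\in[\eta,1-\eta]$.

*Separation.* For $x>1$,
$$
\frac1\pi\int_0^\pi\frac{\cos j\omega}{x+\cos\omega}\,d\omega=\frac{(-1)^jr(x)^{-j}}{(x^2-1)^{1/2}}.
$$
Apply this conditionally on $W$, with $x=(1/2+b\delta W)/\{b(1-\delta)\}\in(1,x_\delta]$. The sign does not depend on $W$, so
$$
|\tau_+-\tau_-|\ge\frac{\eta\,\rho_\delta^{-j}}{2b(1-\delta)x_\delta}\ge\frac\eta2\rho_\delta^{-j}. \tag{9}
$$

*Changing one cluster.* Pass from one model to the other by changing the law of $u$ in one cluster at a time. By convexity of $h^2$, at each step we may condition on any variables that are independent of this $u$ and have the same law on both sides.

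Let $F_u$ be the conditional density of an observation given $u$, and suppose that
$$
\int(\partial_u^jF_u)^2/F_u\le B_j\qquad\text{for all }u\in[-1,1].
$$
Taylor's formula and the agreement of moments give
$$
\int F_u\,d(\nu_+-\nu_-)=\int_{-1}^1\partial_v^jF_v\,\kappa(v)\,dv,\qquad|\kappa|\le\frac{2^{j-1}}{(j-1)!}.
$$
By the Cauchy–Schwarz inequality, the square of this quantity is at most
$$
\|\kappa\|_\infty^2\int_{-1}^1F_v\,dv\int_{-1}^1\frac{(\partial_v^jF_v)^2}{F_v}\,dv.
$$
Also $\int_{-1}^1F_v\,dv\le2\pi\int F_u\,d\nu_-$. Dividing by $\int F_u\,d\nu_-$ and integrating over the observation shows that one step has
$$
\chi^2\le4\pi\|\kappa\|_\infty^2B_j\le C^jj^{-2j}B_j, \tag{10}
$$
with $C$ absolute. We now obtain two values for $B_j$.

*Smoothing by the clusters.* Condition on the other values of $u$ in the group. Then $V$ is an affine function of $Z+(1-\delta)qu/\delta$, where $Z=\xi_1+\cdots+\xi_N$ is a sum of $N=kq\ge j$ independent draws from $\varphi$.

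Let $f$ be the density of $Z$. Differentiating $j$ distinct factors of the convolution shows that, for each set $I$ of $j$ indices,
$$
\frac{f^{(j)}(Z)}{f(Z)}=E\Big\{\prod_{i\in I}\frac{\varphi'(\xi_i)}{\varphi(\xi_i)}\ \Big|\ Z\Big\}.
$$
The products for distinct $I$ are orthogonal, and each has second moment $\pi^{2j}$. Averaging over $I$ gives
$$
\int\frac{(f^{(j)})^2}f\le\pi^{2j}\binom Nj^{-1}\le\Big(\frac{\pi^2j}{kq}\Big)^j.
$$
Thus, for the observation $V$, we may take $B_j=\{\pi^2qj/(\delta^2k)\}^j$. Since $q/j\le2/\min(j,k)$, the bound (10) is at most $[C/\{\delta^2k\min(j,k)\}]^j$, after enlarging $C$.

*Smoothing by the counts.* Alternatively, condition also on every $W$, and observe the counts in (8). The two means that depend on $u$ are affine in $u$, with slopes at most $n/2$ in absolute value. They are at least $nk\eta/2$ and $nk\eta$, respectively. The Fisher information for $u$ therefore satisfies $\mathcal I\le n/(k\eta)$.

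For independent Poisson counts with affine means,
$$
\sum F_{u+x}F_{u+y}/F_u=\exp(xy\mathcal I).
$$
Differentiating $j$ times in each of $x$ and $y$ at zero gives $\sum(\partial_u^jF_u)^2/F_u=j!\,\mathcal I^j$. Hence (10) is at most $\{Cn/(\eta kj)\}^j$.

Each of the $k$ steps thus has $h^2\le(C_1/\Gamma)^j$. By the triangle inequality, the two group laws have $h^2\le k^2(C_1/\Gamma)^j$. The lemma follows from (7) and (9). ∎

### B.3 Part (ii)

Take $\delta=1/2$, for which $\rho_\delta\le6/(1-2\eta)$. If $j\ge k$, then $\Gamma\ge k^2/4$. Suppose that $k(1-2\eta)\ge C_0:=13C_1^{1/2}$. Lemma 1 applies with
$$
j=\max\Big\{k,\ \Big\lceil\frac{\log(4k^2K)}{\log\{k^2/(4C_1)\}}\Big\rceil\Big\}.
$$
It gives $\mathcal R\ge cK^{-\gamma}$, where
$$
\gamma=\frac{\log\{6/(1-2\eta)\}}{\log\{k^2/(4C_1)\}}<\frac12.\qquad∎
$$

## Appendix C. Proof of Theorem 3 and Corollary 1

Write $\ell=\log K\ge1$. We have $\Lambda\ge k$ and $K=\Lambda^D$. Take $k_0\ge4$, so that $D\le\ell$. Constants below depend only on $\varepsilon$ and $\eta$. It suffices to prove the bounds with $(1\pm\varepsilon)^2$ in place of $1\pm\varepsilon$.

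### C.1 Lower bound

Choose $\delta$ with $\rho_\delta\le\rho^{1+\varepsilon}$, and put $j=\lceil(1+\varepsilon)(D+3)\rceil$. Since $j\ge\ell/\log\Lambda$,
$$
\Gamma\ge\min(\delta^2,\eta)\,\Lambda/\log\Lambda.
$$
For $k_0$ large enough, this implies $\Gamma/C_1\ge\Lambda^{1/(1+\varepsilon)}$. Consequently
$$
4Kk^2(C_1/\Gamma)^j\le4\Lambda^{D+2}\Lambda^{-(D+3)}\le1.
$$
Lemma 1 gives $\mathcal R\ge c\rho^{-(1+\varepsilon)^2D}$.

### C.2 Upper bound

Put $s=\Lambda^{-1/2}$ and $J=\lfloor(1-\varepsilon)D\rfloor$. If $J=0$, the bound follows from $\mathcal R\le1$, so assume $J\ge1$. We estimate $H$ on the short interval $[0,Js]$ and extrapolate to its integral.

*Estimating $H$.* Let $\tilde H$ be $\hat Q\hat P^{1/k-1}$ truncated to $[0,1]$ when $\hat P>0$, and zero otherwise. For $t\ge0$ we have $0\le Q\le P\le1$ and $0\le H\le1$. Then
$$
|\tilde H-H|\le\big(2|\hat Q-Q|+4|\hat P-P|\big)/P. \tag{11}
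$$
This is immediate if $|\hat P-P|>P/2$, and follows from the mean value theorem otherwise.

Because $e\in[0,1]$, we have $L(2t)/L(t)^2\le1/L(t)\le\exp(t)$. Also $(\log L)''\le1/4$, since it is the variance of a variable in $[0,1]$. Hence $L(2t)/L(t)^2\le\exp\{\min(t,t^2)\}$. As $t+tz=2t-t^2/n$, it follows that
$$
L(t+tz)^k/P(t)^2\le\exp\{kt^2/n+k\min(t,t^2)\}.
$$

Let $0\le t\le Js$, and recall that $J\le\ell$. The inequality $\Lambda\ge k\ell/n$ gives $kt^2/n\le J$. The inequality $\Lambda\ge\min(k^2,k\ell)$ gives $k\min(t,t^2)\le J$. In addition, $z^2\le1+t^2/n^2\le1+J$. By (4) and (11),
$$
E|\tilde H(t)-H(t)|\le C^JK^{-1/2},\qquad0\le t\le Js. \tag{12}
$$

*Extrapolation.* We use Bernstein's theorem (Trefethen, 2013, Theorems 8.1 and 8.2). The Bernstein ellipse of an interval with parameter $\rho_1>1$ has its foci at the endpoints, and its semi-axes sum to $\rho_1$ times the half-length. If a function is analytic and bounded by $M$ inside this ellipse, its Chebyshev coefficients are at most $2M\rho_1^{-i}$ in absolute value. The series truncated at degree $J$ then has error at most $2M\rho_1^{-J}/(\rho_1-1)$ on the interval.

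For $[\eta,1-\eta]$, the ellipse through zero has parameter $\rho$. Fix $\rho_1\in(\rho^{1-\varepsilon},\rho)$. Choose $\eta'<\eta$ so that zero lies strictly outside the $\rho_1$-ellipse of $[\eta',1-\eta]$. Set
$$
y=\frac{1-\exp(-se)}s,\qquad\text{so that}\qquad\frac1e=\frac{-s}{\log(1-sy)}.
$$
For $k_0$ large, $s$ is small and $y\in[\eta',1-\eta]$. As $s\to0$, the last function of $y$ converges uniformly to $1/y$ on the closed ellipse and its interior. It is therefore analytic there and bounded uniformly in small $s$.

Truncate its Chebyshev series at degree $J$, and expand in powers of $\exp(-se)$. This gives numbers $c_0,\ldots,c_J$ such that
$$
\sup_{e\in[\eta,1-\eta]}\Big|\frac1e-\sum_{i=0}^Jc_i\exp(-ise)\Big|\le C\rho_1^{-J},\qquad\sum_{i=0}^J|c_i|\le(C/s)^J. \tag{13}
$$
The second bound follows from the three-term recurrence for Chebyshev polynomials, because their argument is affine in $\exp(-se)$ with coefficients of order $1/s$.

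Define $\tilde\theta=\sum_{i=0}^Jc_i\tilde H(is)$. Since $\theta=E(g/e)$ and $0\le g\le1$, (12) and (13) give
$$
E|\tilde\theta-\theta|\le C\rho_1^{-J}+(C\Lambda^{1/2})^JK^{-1/2}\le C\rho^{-(1-\varepsilon)^2D}+(C\Lambda^{-\varepsilon/2})^D.
$$
The last term is at most $\rho^{-D}$ when $k_0$ is large. Applying the same construction to the control arm completes the proof. ∎

### C.3 Proof of Corollary 1

Since $m=kK$, the condition is equivalent to $\log K/\log k\to\infty$. Fix $\varepsilon=1/2$ in Theorem 3, and take $k_0$ to be an integer. Because $k\le\Lambda\le k\log K$,
$$
\frac{\log K}{\log k+\log\log K}\le D\le\frac{\log K}{\log k}.
$$

Suppose that $\log K/\log k\to\infty$. For terms with $k\ge k_0$, we have $D\to\infty$ and the risk tends to zero. For terms with $k<k_0$, first merge the observed groups $k_0$ at a time, discarding any remainder, and then apply the same argument.

Conversely, suppose that $\log K/\log k$ is bounded along a subsequence. For terms with $k\ge k_0$, $D$ is bounded, so Theorem 3 keeps the risk away from zero. For terms with $k<k_0$, $m$ is bounded, and $\mathcal R\ge1/(16m^{1/2})$. ∎
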